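# On the storage capacity of Hopfield models on Galton-Watson trees

Claude

*Autonomous unpublished manuscript*

## Summary

Upgang proved a lower bound for the number of random patterns which are fixed points of a Hopfield model with weights. He evaluated it on regular trees and left its value on Galton-Watson trees open. We first prove a converse for arbitrary non-negative weights without self-couplings, valid if the number of patterns is much larger than $\log N$.

We then consider a Galton-Watson tree with $N$ nodes and weights $\mu^{-\varphi d(u,v)}$. The offspring distribution has mean $\mu>1$, finite variance and no mass at zero. We determine the order of the storage capacity for every $\varphi>0$ if this distribution is bounded, is log-concave or has a power tail. For $\frac14<\varphi\le\frac12$ the order of the regular tree is attained if and only if the largest possible number of children is smaller than $\mu^{4\varphi}$. Power tails change the exponent of $N$. For Poisson tails and $\varphi=\frac12$ the capacity is unbounded, but only of order $\mu^{2\log^*N}$, where $\log^*$ is the iterated logarithm. For $\varphi>\frac12$ it is exactly two.

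## 1. Introduction

The Hopfield model [Hop82] stores patterns as fixed points of a threshold dynamics. Let $V$ be a set of $N$ neurons and let $\xi^1,\dots,\xi^M$ be independent and uniform on $\{-1,1\}^V$. Fix weights $w_{ij}\ge0$ with $w_{ii}=0$ and no vanishing row. The inhomogeneous Hopfield model of [Upg19] has the dynamics

$$T_i(\sigma)=\operatorname{sgn}\Big(\sum_{j\in V}w_{ij}\sum_{\nu=1}^M\xi_i^\nu\xi_j^\nu\sigma_j\Big).$$

For equal weights, a given pattern is a fixed point for up to $(1-o(1))N/(2\log N)$ patterns [McE+87], and Bovier showed that this is sharp [Bov99]. Lower bounds on graphs were obtained by Komlós and Paturi [KP93] and by Löwe and Vermet [LV15]. For general weights set

$$S_i=\sum_jw_{ij},\qquad Q_i=\sum_jw_{ij}^2,\qquad W_i=\frac{S_i^2}{Q_i}\le N.$$

Theorem 4.2 in [Upg19] gives the lower bound $\min_iW_i/(c\log N)$, with $c>2$ for one pattern and $c\ge4$ for all patterns. No upper bound is proved there.

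On the $\mu$-regular tree with weights $\mu^{-\varphi d(u,v)}$, Upgang's bound is of order $N/\log N$ for $\varphi<\frac14$ and $N^{2-4\varphi}/\log N$ for $\frac14<\varphi<\frac12$. He asks whether fluctuations of the graph affect these results. On a Galton-Watson tree he finds that the root behaves as in the regular tree, and he leaves the other nodes as an open problem [Upg19, Sections 4.5 and 4.6].

We show that the fluctuations do matter. Let the offspring number $Z\ge1$ have mean $\mu>1$, finite variance and maximal value $\Delta\le\infty$. If $Z$ has an exponential moment, the capacity is of order $N/\log N$ for $\varphi<\frac14$ and $N/(\log N)^2$ for $\varphi=\frac14$. For larger $\varphi$ we obtain the following orders, in the sense of Definition 3.3.

| offspring | $\frac14<\varphi<\frac12$ | $\varphi=\frac12$ |
|---|---|---|
| $\Delta<\mu^{4\varphi}$ | $N^{2-4\varphi}/\log N$ | $\log N$ |
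| $\Delta=\mu^{4\varphi}$ | $N^{2-4\varphi}/(\log N\log\log N)$ | $\log N/\log\log N$ |
| $\mu^{4\varphi}<\Delta<\infty$ | $N^{2-4\varphi}(\log N)^{4\varphi\log_\Delta\mu-2}$ | $(\log N)^{2\log_\Delta\mu}$ |
| $1+$Poisson | $N^{2-4\varphi}\mu^{4\varphi\log^*N}/(\log N)^2$ | $\mu^{2\log^*N}$ |
| geometric | $N^{2-4\varphi}/(\log N)^2$ | $1$ |

For power tails the loss can be a power of $N$, and it starts below $\varphi=\frac14$ (Theorem 4.3). In all these cases the loss comes from rare dense subtrees, which increase the noise at their leaves without changing the order of the signal.

The relevant large deviations of the tree have close relatives in the literature. The exponent $\log_\Delta\mu$ goes back to Harris [Har48], see also [BB93]. Iterated logarithms describe the largest balls of fixed radius in sparse random graphs [FR24]. For power tails we use a theorem of [DKW13].

We write $a\ll b$ for $a/b\to0$ and $a\asymp b$ if the ratio stays between positive constants. The constants $c,C$ may change from line to line, and "w.h.p." means with probability tending to one.

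## 2. An upper bound for the inhomogeneous Hopfield model

Set $m=M-1$ and $\zeta_j=(\xi_j^1\xi_j^\nu)_{2\le\nu\le M}$. These vectors are independent and uniform on $\{-1,1\}^m$. At $\sigma=\xi^1$, the potential of neuron $i$ multiplied by $\xi_i^1$ equals

$$S_i+X_i,\qquad X_i=\sum_jw_{ij}\langle\zeta_i,\zeta_j\rangle .$$

Let $F$ be the event that $\xi^1$ is a fixed point. It holds if all $S_i+X_i$ are positive and fails if one of them is negative. Given $\zeta_i$, the products $\zeta_i^\nu\zeta_j^\nu$ with $j\ne i$ are independent uniform signs. Hoeffding's inequality therefore gives the estimate behind Upgang's theorem:

$$\mathbb P(F^c)\le\sum_i\exp\Big(-\frac{W_i}{2M}\Big).\tag{2.1}$$

For a converse we have to deal with the dependence between the neurons. Bovier used negative association for equal weights. We use a standard decoupling by random selection, together with the following observation.

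**Lemma 2.1.** *Let $E_1,\dots,E_n$ be independent events with $\Lambda=\sum_i\mathbb P(E_i)>0$. If $\mathbb P(F\cap E_i)\le\eta\,\mathbb P(E_i)$ for all $i$, then $\mathbb P(F)\le4/\Lambda+2\eta$.*

*Proof.* Let $L=\sum_i1_{E_i}$. Chebyshev's inequality gives $\mathbb P(L<\Lambda/2)\le4/\Lambda$. Moreover, $\mathbb P(F,\,L\ge\Lambda/2)\le2\,\mathbb E[L1_F]/\Lambda\le2\eta$. □

**Theorem 2.2.** *For all $\varepsilon,\delta>0$ there is a constant $K$, independent of $N$ and of the weights, such that*

$$M\ge K\log N\quad\text{and}\quad\sum_i\exp\Big(-(1+\varepsilon)\frac{W_i}{2M}\Big)\ge K$$

*imply $\mathbb P(F)\le\delta$.*

*Proof.* Denote the summands by $e_i$. Choose $0<\gamma<\frac14$ with $(1+\gamma)^3/(1-3\gamma)\le1+\varepsilon$. Set $\eta=\min\{\gamma,\delta/4\}$ and take $\kappa=\kappa(\gamma)$ from Theorem A.1. If $K$ is large, then so are $N$ and $M$, and $M\le(1+\gamma)m$.

*Step 1: Selection of neurons.* Discard all $i$ with $W_i>2M\log N$. Their $e_i$ sum to at most one. Put each remaining neuron into a set $I_0$, independently with probability $\eta^2$. Let $I$ consist of those $i\in I_0$ with $\sum_{j\in I_0}w_{ij}^2\le\eta Q_i$. Since $w_{ii}=0$, Markov's inequality gives $\mathbb P(i\in I)\ge\eta^2(1-\eta)$ for every remaining $i$. Hence we can fix a deterministic set $I$ with

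$$\sum_{i\in I}e_i\ge\frac{\eta^2(K-1)}2,\qquad\sum_{j\in I}w_{ij}^2\le\eta Q_i\quad(i\in I).$$

For $i\in I$ write $X_i=\langle\zeta_i,h_i\rangle+R_i$ with $h_i=\sum_{j\notin I}w_{ij}\zeta_j$. Let $\mathcal G=\sigma(\zeta_j:j\notin I)$.

*Step 2: The conditional variances.* The coordinates of $h_i$ are i.i.d. with variance in $[(1-\gamma)Q_i,Q_i]$ and fourth moment at most $3Q_i^2$. Thus

$$\beta_i^2=\sum_\nu(h_i^\nu)^2\,1\{(h_i^\nu)^2\le3Q_i/\gamma\}$$

has mean in $[(1-2\gamma)mQ_i,mQ_i]$ and variance at most $3mQ_i^2$. Call $i$ good if $(1-3\gamma)mQ_i\le\beta_i^2\le2mQ_i$. This fails with probability at most $3/(\gamma^2m)$. So with probability at least $1-6/(\gamma^2m)$ the good neurons carry at least half of $\sum_{i\in I}e_i$.

*Step 3: Independent deviations.* Set $t_i=S_i+\kappa\sqrt{2mQ_i}$ and $E_i=\{\langle\zeta_i,h_i\rangle<-t_i\}$. Given $\mathcal G$, these events are independent. For good $i$ and large $K$,

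$$\kappa\beta_i\le t_i\le\sqrt{Q_i}\big(\sqrt{2M\log N}+\kappa\sqrt{2m}\big)\le\frac{\beta_i^2}{\kappa\sqrt{3Q_i/\gamma}}.$$

Hence Theorem A.1 applies to the coordinates counted in $\beta_i^2$. The other coordinates add an independent symmetric term. With $t_i^2\le(1+\gamma)S_i^2+2(1+\gamma^{-1})\kappa^2mQ_i$ we obtain

$$\mathbb P(E_i\mid\mathcal G)\ge\frac12\exp\Big(-(1+\gamma)\frac{t_i^2}{2\beta_i^2}\Big)\ge c(\gamma)\,e_i .$$

On $F\cap E_i$ we have $R_i>\kappa\sqrt{2mQ_i}$. Given $\mathcal G$ and $\zeta_i$, the variable $R_i$ is centred with variance at most $\eta mQ_i$. Therefore $\mathbb P(F\cap E_i\mid\mathcal G)\le\eta\,\mathbb P(E_i\mid\mathcal G)$. Lemma 2.1, applied to the good neurons given $\mathcal G$, yields

$$\mathbb P(F)\le\frac6{\gamma^2m}+\frac{16}{c(\gamma)\eta^2(K-1)}+2\eta .$$

This is at most $\delta$ for large $K$. □

**Corollary 2.3.** *Define $M^*$ by $\sum_i\exp(-W_i/(2M^*))=1$, and assume $\log N\ll M^*\ll\min_iW_i$. For every $\varepsilon>0$ we have $\mathbb P(F)\to1$ if $M\le(1-\varepsilon)M^*$, and $\mathbb P(F)\to0$ if $M\ge(1+\varepsilon)M^*$.*

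*Proof.* The sum $\sum_i\exp(-\theta W_i/(2M^*))$ tends to zero for $\theta>1$ and to infinity for $\theta<1$. Apply (2.1), and Theorem 2.2 with $\varepsilon/2$. □

In particular, Upgang's constant $2$ is optimal whenever all $W_i$ are equal and much larger than $(\log N)^2$. This covers his torus with weights $d(i,j)^{-\varphi}$ for all $\varphi<2$.

## 3. The Hopfield model with weights on a Galton-Watson tree

### 3.1. General results about the Galton-Watson process

Let $(Z_r)$ be a Galton-Watson process with $Z_0=1$, offspring distribution $(p_j)$ and generating function $f$. Write $Z=Z_1$ and $\Delta=\sup\{j:p_j>0\}$. As in [Upg19], **we assume from now on that $p_0=0$, $\mu=\mathbb E[Z]>1$ and $\mathbb E[Z^2]<\infty$.** Then $Z_r/\mu^r\to Y\in(0,\infty)$ almost surely and in $L^2$ [AN72].

A node $u$ has generation $|u|$ and $Z_r(u)$ descendants $r$ generations later. Set

$$Y^-(u)=\inf_{r\ge0}\frac{Z_r(u)}{\mu^r},\qquad Y^+(u)=\sup_{r\ge0}\frac{Z_r(u)}{\mu^r}.$$

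We omit $u$ for the root. Note that $0<Y^-\le1\le Y^+$ almost surely, and $\mathbb E[Y^+]<\infty$ by Doob's inequality. For $\psi(x)=\log\mathbb E[e^{xZ}]$, the $r$-fold composition is $\psi_r(x)=\log\mathbb E[e^{xZ_r}]$.

**Lemma 3.1.**

1. *If $Z$ has an exponential moment, then so has $Y^+$.*
2. *If $\mathbb P(Z\ge x)\asymp x^{-\alpha}$ with $\alpha>2$, then $\mathbb P(Y^+>x)\le Cx^{-\alpha}$ and $\mathbb E[\max_{|u|\le b}Y^+(u)]\le C\mu^{b/\alpha}$.*

*Proof.* Part (1) is well known [Ath94]. For small $x\ge0$ we have $\psi(x)\le\mu x(1+Cx)$. For small $\theta>0$, induction on $i\le r$ gives

$$\psi_i(\theta\mu^{-r})\le\theta\mu^{i-r}\prod_{l<i}(1+2C\theta\mu^{l-r})\le2\theta\mu^{i-r}.$$

Take $i=r$ and apply Doob's inequality.

In (2), Doob's inequality and Theorem A.2 give $\mathbb P(Y^+>2x)\le x^{-1}\sup_r\mathbb E[(Z_r\mu^{-r}-x)^+]\le Cx^{-\alpha}$. The tail of the maximum is thus at most $\min\{1,C\mu^bx^{-\alpha}\}$, and we integrate. □

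For light tails the capacity will depend on how quickly the process can reach size $k$ at a cost exponential in $k$. For $a>0$ define

$$\ell_k(a)=\min\{r\ge0:\ \mathbb P(Z_r\ge k)\ge e^{-ak}\}.$$

Let $\tau_1=2$, $\tau_{i+1}=2^{\tau_i}$ and $\log^*x=\min\{i:\tau_i\ge x\}$.

**Lemma 3.2.** *Fix $a>0$.*

1. *If $\Delta<\infty$, then $\ell_k(a)=\log_\Delta k+O(1)$.*
2. *If $-\log\mathbb P(Z\ge j)\asymp j$ for large $j$, then $\ell_k(a)=O(1)$.*
3. *If $-\log\mathbb P(Z\ge j)\asymp j\log j$ for large $j$, then $\ell_k(a)=\log^*k+O(1)$.*
4. *If $\mathbb P(Z>x+y)\le\mathbb P(Z>x)\mathbb P(Z>y)$ for all integers $x,y\ge0$, then $\ell_k(a)=\ell_k(1)+O(1)$.*

The condition in (4) is the "new better than used" property of reliability theory. It implies an exponential moment and holds for every log-concave distribution on $\{1,2,\dots\}$.

*Proof.* If $\varepsilon\mu^s>1$, the law of large numbers gives, for all $r$ and large $k$,

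$$\mathbb P(Z_{r+s}\ge k)\ge\tfrac12\,\mathbb P(Z_r\ge\varepsilon k).\tag{3.1}$$

Suppose that $L$ is non-decreasing and $\mathbb P(Z_{L(x)}\ge x)\ge e^{-Cx}$ for $x\ge2$. Then (3.1) with small $\varepsilon$ shows $\ell_k(a)\le L(k)+O(1)$.

In (2) we take $L=1$. In (1) we take $L(x)=\lceil\log_\Delta x\rceil$, because the complete $\Delta$-ary tree of this height has fewer than $2x$ inner nodes. The lower bound in (1) follows from $Z_r\le\Delta^r$.

(3) Let $r\le\log^*x$ be minimal with $\tau_1\cdots\tau_r\ge x$. Put $t_i=\tau_i$ for $i<r$ and $t_r=\lceil x/(t_1\cdots t_{r-1})\rceil\in[2,\tau_r]$. Then $n=t_1\cdots t_r\in[x,2x]$. Consider the tree of height $r$ in which every node $i$ levels above the leaves has $t_i$ children. The Galton-Watson tree contains it with probability at least

$$\prod_{i=1}^r\mathbb P(Z\ge t_i)^{n/(t_1\cdots t_i)}\ge\exp\Big(-Cn\sum_{i=1}^r\frac{\log t_i}{t_1\cdots t_{i-1}}\Big)\ge e^{-3Cn},$$

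since $\log t_i\le t_{i-1}$ for $i\ge2$. As $Z_r$ is non-decreasing in $r$, we may take $L=\log^*$.

Conversely, splitting the series for $\mathbb E[e^{yZ}]$ at $j=e^{C'y}$ shows $\psi(y)\le e^{Cy}$ for $y\ge1$. Choose $B\ge1$ with $Be^{Cy}\le2^{By}$ for $y\ge1$. By induction, $B\psi_r(a+1)\le\tau_{r+r_0}$ for a constant $r_0$. By the exponential Chebyshev inequality, $\mathbb P(Z_r\ge k)\ge e^{-ak}$ forces $\psi_r(a+1)\ge k$. Hence $r\ge\log^*k-r_0$.

(4) We first show that $Z_r$ inherits the assumed inequality. Order the tree from left to right. On $\{Z_r>x\}$, condition on the ancestral line of the $(x+1)$-th node of generation $r$ and on everything to its left. Then delete everything to the left of the line.

If the line leaves a node through its $i$-th child, the remaining number of children of this node has the law of $Z-i+1$ given $Z\ge i$. By assumption this is stochastically dominated by $Z$. These numbers are independent, and all nodes to the right of the line reproduce as usual. The remaining tree therefore embeds into a new Galton-Watson tree. It has $Z_r-x$ nodes in generation $r$, so $\mathbb P(Z_r>x+y\mid Z_r>x)\le\mathbb P(Z_r>y)$.

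Iteration gives $\mathbb P(Z_r\ge k)\le\mathbb P(Z_r\ge k/n)^n$. For $a<A$ take $r=\ell_k(A)$ and $n=\lceil2A/a\rceil$. Then (3.1) yields $\ell_k(A)\le\ell_k(a)\le\ell_k(A)+O(1)$. □

### 3.2. Signal and noise at an arbitrary node

Let $G_k$ be the tree up to generation $k$. Its number of nodes satisfies $N/\mu^k\to Y\mu/(\mu-1)$, and its leaves are the nodes of generation $k$. For $\varphi>0$ put

$$\lambda=\mu^{-\varphi},\qquad w_{uv}=\lambda^{d(u,v)}\quad(u\ne v),\qquad w_{vv}=0,$$

where $d$ is the graph distance. The tree weights in [Upg19] formally include $w_{vv}=1$. This does not change the order of $W_v$. It adds $M\sigma_v$ to the potential, however, and so freezes every configuration for very large $M$. It must therefore be excluded in an upper bound.

**Definition 3.3.** The storage capacity is *at least of order* $M_k$ if for every sequence $M\ll M_k$ all patterns are fixed points w.h.p. It is *at most of order* $M_k$ if for every sequence $M\gg M_k$ the pattern $\xi^1$ is w.h.p. not a fixed point. It is *of order* $M_k$ if both hold. Probabilities refer to the tree and to the patterns, which are drawn independently of its shape.

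In the introduction we wrote $N$ for $\mu^k$ and $\log N$ for $k$. Below, $O_{\mathbb P}$ means that the ratio is bounded in probability, and $\omega=\omega_k$ is a deterministic sequence which tends to infinity as slowly as we wish.

**Lemma 3.4.**

1. *If $1/\min_vW_v=O_{\mathbb P}(1/w_k)$, the capacity is at least of order $w_k/k$.*
2. *Let $w_k\gg k^2$ and $c>0$. Suppose that for every $\omega$, w.h.p. at least $e^{ck}$ nodes satisfy $W_v\le\omega w_k$. Then the capacity is at most of order $w_k/k$.*

*Proof.* (1) Let $M\ll w_k/k$. Then $\min_vW_v/(Mk)\to\infty$ in probability, and $M\le N\le\mu^{2k}$ w.h.p. By (2.1), the conditional probability that some pattern is not fixed is at most $MN\exp(-\min_vW_v/(2M))$, which tends to zero in probability.

(2) Let $M\gg w_k/k$ and $\omega\ll Mk/w_k$. W.h.p. $\sum_ve^{-W_v/M}\ge e^{ck-o(k)}$. Since $M\gg k$, Theorem 2.2 applies with $\varepsilon=1$. □

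To treat all generations at once, define

$$H_v(z)=z^{k-|v|}\sum_{x\in G_k,\,x\ne v}z^{d(v,x)},\qquad s_k=\sum_{i=1}^k(\lambda^2\mu)^i .$$

Then $W_v=H_v(\lambda)^2/H_v(\lambda^2)$. For a leaf, $H_v(\lambda)=S_v$ and $H_v(\lambda^2)=Q_v$. Moreover, $s_k\asymp\mu^{(1-2\varphi)k}$ for $\varphi<\frac12$ and $s_k=k$ for $\varphi=\frac12$.

Let $v_0,\dots,v_n=v$ be the ancestral line of $v$. Write $U^\pm(x)$ for the sum of $Y^\pm(u)$ over the siblings $u\ne x$ of $x$, and set $\bar U(v_b)=\min\{1+U^+(v_b),\,Y^+(v_{b-1})\}$.

Consider the nodes whose last common ancestor with $v$ is $v_{b-1}$ and which lie $t$ generations below it. Their distance from $v$ is $n-b+1+t$. Their number is at most $\mu^t\bar U(v_b)$, and for the last value $t=k-b+1$ it is at least $\mu^{k-b}U^-(v_b)$. We sum over $t$ and $b$ and add the descendants of $v$. For $1/\mu<z<1$ this gives

$$z^2\sum_{b=1}^n(z^2\mu)^{k-b}U^-(v_b)\le H_v(z)\le C\Big((z^2\mu)^{k-n}Y^+(v)+\sum_{b=1}^n(z^2\mu)^{k-b}\bar U(v_b)\Big).\tag{3.2}$$

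**Lemma 3.5.** *Fix $0<z<1$. Almost surely there are $c,C\in(0,\infty)$ such that for all large $k$ the following holds.*

1. *If $z^2\mu=1$, then $H_v(z)\ge ck$ for all $v\in G_k$ with $|v|\ge k/2$.*
2. *If $z^2\mu\ge1$ and $Z$ has an exponential moment, then $H_v(z)\le C\sum_{i=1}^k(z^2\mu)^i$ for all $v\in G_k$.*

*Proof.* The branching property gives the usual first moment formula along a line of descent (cf. [LPP95]):

$$\mathbb E\sum_{|v|=n}\exp\Big(\theta\sum_{b=1}^nU^\pm(v_b)\Big)=f'\big(\mathbb E[e^{\theta Y^\pm}]\big)^n .$$

For $Y^-$ and $\theta\to-\infty$ the base tends to $p_1<1$. By Markov's inequality and the Borel-Cantelli lemma, $\sum_bU^-(v_b)\ge cn$ for all large $n$ and all $v$ of generation $n$. Now (1) follows from (3.2).

For $Y^+$ and small $\theta>0$ the base is finite by Lemma 3.1. Adding $\theta Y^+(v)$ to the exponent only contributes the factor $\mathbb E[e^{\theta Y^+}]$. In the same way, almost surely $Y^+(v)+\sum_bU^+(v_b)\le C(|v|+1)$ for all $v$. This proves (2) for $z^2\mu=1$. It also gives $U^+(v_b)\le C(b+1)$, which proves (2) for $z^2\mu>1$. □

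**Lemma 3.6.** *Let $D_r=\max\{Z_r(u):|u|\le k-r\}$. Then*

$$\max_vH_v(\lambda^2)\le\frac1{1-\lambda^2}\sum_{r=0}^k\lambda^{4r}D_r.\tag{3.3}$$

*If $\varphi\le\frac12$, $\inf_kq_k>0$ and $\max_vH_v(\lambda^2)=O_{\mathbb P}(q_k)$, then the capacity is at least of order $s_k^2/(kq_k)$.*

*Proof.* Let the last common ancestor of $x$ and $v$ have generation $k-i$, and let $x$ lie $r\le i$ generations below it. Then $x$ contributes $\lambda^{2i+2r}$ to $H_v(\lambda^2)$, and there are at most $D_r$ such nodes. Summation over $i\ge r$ gives (3.3).

Counting only the leaves, we see that

$$H_v(\lambda)\ge\lambda^{2k}(Z_k-1).\tag{3.4}$$

For $\varphi<\frac12$ this is at least $cs_k$, with a random $c>0$. For $\varphi=\frac12$ and $|v|\ge k/2$, Lemma 3.5 gives $H_v(\lambda)\ge cs_k$. For $\varphi=\frac12$ and $|v|<k/2$ we use $Q_v\le S_v$ and (3.4) to get $W_v\ge S_v\ge c\mu^{k/4}\gg s_k^2$. Now apply Lemma 3.4 (1). □

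### 3.3. Rare subtrees

A *block of height $r$* is the subtree of $G_k$ rooted at a node of generation $k-r$. For a leaf $v$ of a block we split $S_v$, $Q_v$ and $X_v$ into the contributions "in" and "out" of the block. The value $S^{\rm out}$ is the same for all leaves of the block. Set

$$g_r=\sum_{i=r+1}^k\lambda^i\sum_{t=0}^i(\lambda\mu)^t .$$

For $\varphi\le\frac12$ we have $g_r\le Cs_k$. For $\varphi>\frac12$ we have $g_r\le\sum_{i>r}(i+1)\max\{\lambda,\lambda^2\mu\}^i$, which tends to zero as $r\to\infty$.

**Lemma 3.7.** *Let $1\le r=r_k\le k/2$. Let $\mathcal B_k$ be a set of trees and $\pi=\mathbb P(G_r\in\mathcal B_k)$, and assume $\pi\mu^{k-r}\to\infty$. For every $\omega$, w.h.p. at least $\pi\mu^{k-r}/\omega$ blocks of height $r$ belong to $\mathcal B_k$ and satisfy $S^{\rm out}\le\omega g_r$.*

*Proof.* Given $Z_{k-r}$, the number of blocks in $\mathcal B_k$ is binomial. Divided by $\pi\mu^{k-r}$, it converges in probability to $Y>0$.

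Consider pairs of a block and a node $x$ outside of it, whose last common ancestor has generation $k-i$ and lies $t$ generations above $x$. Their expected number is $\mu^{k-r}$ for $t=0$ and $\mathbb E[Z(Z-1)]\mu^{k-r+t-2}$ for $t\ge1$. So the expected sum of $S^{\rm out}$ over all blocks is at most $C\mu^{k-r}g_r$.

Given $G_{k-r}$, a block is independent of its own $S^{\rm out}$. Hence the expected number of blocks in $\mathcal B_k$ with $S^{\rm out}>\omega g_r$ is at most $C\pi\mu^{k-r}/\omega$. This is a vanishing fraction of all blocks in $\mathcal B_k$. □

The next statement includes $\varphi=\frac12$, where $M$ may be too small for Theorem 2.2.

**Proposition 3.8.** *Let $\varphi\le\frac12$. Let $r=r_k\ge1$ and $q=q_k\in[\lambda^2,k]$ satisfy $q\lambda^{-r}\to\infty$. Suppose that for every $\omega$, w.h.p. at least $\mu^{k/8}$ blocks of height $r$ contain a leaf $v$ with $S_v\le\omega s_k$ and $Q_v^{\rm in}\ge q$. Then the capacity is at most of order $s_k^2/(kq)$.*

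*Proof.* For $\varphi<\frac12$ this is Lemma 3.4 (2) with $w_k=s_k^2/q$.

Let $\varphi=\frac12$ and $M\gg k/q$. Choose $\omega\ll\min\{q\lambda^{-r},\sqrt{mq/k}\}$. Condition on a tree with the assumed property, and fix one such leaf in each of these blocks. Put $\beta_v^2=mQ_v^{\rm in}\gg k$ and $x=\frac14\sqrt{k\log\mu}$.

The events $E_v=\{X_v^{\rm in}<-x\beta_v\}$ depend on disjoint blocks, so they are independent. All weights are at most one. Theorem A.1 with $\gamma=1$ therefore gives $\mathbb P(E_v)\ge e^{-x^2}=\mu^{-k/16}$, and $\sum_v\mathbb P(E_v)\to\infty$.

For large $k$ we have $S_v\le\omega k\le x\beta_v/2$. Thus $F\cap E_v$ implies $X_v^{\rm out}>x\beta_v/2$. Given the vectors $\zeta_u$ of the block, $X_v^{\rm out}$ is centred with variance $mQ_v^{\rm out}\le m\lambda^rS_v\le m\lambda^r\omega k$. By Chebyshev's inequality, $\mathbb P(F\mid E_v)\le C\omega\lambda^r/q\to0$. Lemma 2.1 completes the proof. □

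## 4. Main results for Galton-Watson trees

### 4.1. Offspring distributions with an exponential moment

**Theorem 4.1.** *Assume $\mathbb E[e^{\theta Z}]<\infty$ for some $\theta>0$.*

1. *The capacity is of order $\mu^k/k$ for $\varphi<\frac14$, and of order $\mu^k/k^2$ for $\varphi=\frac14$.*
2. *Let $\frac14<\varphi\le\frac12$. The capacity is of order $s_k^2/k$ if $\Delta<\mu^{4\varphi}$, and of order $s_k^2/(k\log k)$ if $\Delta=\mu^{4\varphi}$.*
3. *Let $\frac14<\varphi\le\frac12$ and $\Delta>\mu^{4\varphi}$. There are constants $0<a<A$ such that the capacity is*

$$\text{at least of order }\ \frac{s_k^2}{k^2}\,\mu^{4\varphi\ell_k(A)}\qquad\text{and at most of order }\ \frac{s_k^2}{k^2}\,\mu^{4\varphi\ell_k(a)} .$$

*The two orders in (3) coincide in each of the four cases of Lemma 3.2.*

*Proof.* (1) By Lemma 3.5 (2) with $z=\lambda^2$, Lemma 3.6 applies with $q_k=\mu^{(1-4\varphi)k}$ for $\varphi<\frac14$ and with $q_k=k$ for $\varphi=\frac14$. This gives the lower bounds.

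For the upper bounds we use Lemma 3.4 (2). If $\varphi<\frac14$, it suffices that $W_v\le N$. If $\varphi=\frac14$, Lemma 3.5 shows that all leaves have $S_v\le Cs_k$ and $Q_v\ge ck$, hence $W_v\le C\mu^k/k$.

*Lower bounds in (2) and (3).* Now $\lambda^4\mu<1$. We estimate $\Gamma=\sum_{r\le k}\lambda^{4r}D_r$ and apply Lemma 3.6.

By Lemma 3.1, for large $C$ a sum of $k$ independent copies of $Y^+$ exceeds $Ck$ with probability at most $\mu^{-2k}$. Hence for every $n$,

$$\mathbb P\big(Z_n\le k\text{ and }Z_r>Ck\mu^{r-n}\text{ for some }r\ge n\big)\le\mu^{-2k}.\tag{4.1}$$

Since $\mathbb E[N]\le C\mu^k$, an event of probability $O(k\mu^{-2k})$ occurs w.h.p. for the subtree of no node of $G_k$.

If $\Delta\lambda^4<1$, then $D_r\le\Delta^r$ gives $\Gamma=O(1)$. If $\Delta\lambda^4=1$, we use $D_r\le\Delta^r$ up to $n=\lfloor\log_\Delta k\rfloor$ and (4.1) afterwards. W.h.p. $\Gamma\le n+1+Ck\lambda^{4n}=O(\log k)$.

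If $\Delta\lambda^4>1$, fix $j$ with $p_j>0$ and $j\lambda^4>1$. Put $A=2\log(\mu/p_j)$ and $n=\ell_k(A)-1$. The complete $j$-ary tree of height $\lceil\log_jk\rceil$ has fewer than $2k$ inner nodes. Hence $\ell_k(A)\le\lceil\log_jk\rceil$, and so $j^n<k$.

For $0\le r\le n$ set $y_r=kj^{r-n}>1$. On $\{Z_r\ge y_r\}$, require $\lceil y_r\rceil$ nodes of generation $r$ to start complete $j$-ary trees of height $n-r$. This prescribes at most $2k$ offspring numbers and forces $Z_n\ge k$. By the minimality of $\ell_k(A)$,

$$p_j^{2k}\,\mathbb P(Z_r\ge y_r)\le\mathbb P(Z_n\ge k)<e^{-Ak}=p_j^{2k}\mu^{-2k}.$$

So w.h.p. $D_r\le kj^{r-n}$ for all $r\le n$. By (4.1), w.h.p. also $D_r\le Ck\mu^{r-n}$ for all $r\ge n$. Consequently,

$$\Gamma\le k\lambda^{4n}\Big(\sum_{i\ge0}(j\lambda^4)^{-i}+C\sum_{i\ge0}(\lambda^4\mu)^i\Big)\le C'k\mu^{-4\varphi\ell_k(A)}.$$

*Upper bounds in (2).* Let $j\ge2$ with $p_j>0$ and $r=\lfloor\frac12\log_jk\rfloor$. Let $\mathcal B_k$ consist of the complete $j$-ary tree of height $r$. It has at most $2\sqrt k$ nodes and probability $\pi\ge p_j^{\sqrt k}$. Its leaves satisfy $S_v^{\rm in}\le2\sqrt k$ and

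$$q:=Q_v^{\rm in}\ge\sum_{i=1}^r(j-1)j^{i-1}\lambda^{4i}\ge\frac12\sum_{i=1}^r(j\lambda^4)^i.\tag{4.2}$$

By Lemma 3.7 and Proposition 3.8 the capacity is at most of order $s_k^2/(kq)$. Take $j=\Delta$.

*Upper bound in (3).* Put $a=\frac14\log\mu$ and $r=\ell_k(a)$. Since $Y>0$, we have $1\le r=O(\log k)$. Let $\mathcal B_k$ be the set of trees of height $r$ with at least $k$ leaves, so that $\pi\ge\mu^{-k/4}$. By Lemma 3.7 there are w.h.p. at least $\mu^{k/8}$ such blocks.

Their leaves satisfy $S_v\le Cs_k$ by Lemma 3.5 (2). They also satisfy

$$Q_v^{\rm in}\ge q:=\max\{\lambda^2,(k-1)\lambda^{4r}\}.$$

Finally, $(q\lambda^{-r})^4\ge(\lambda^{2-r})^3(k-1)\lambda^{3r}=\lambda^6(k-1)\to\infty$. Proposition 3.8 gives the claim. □

Theorem 4.1 and Lemma 3.2 give the table in the introduction. The regular tree is the case $\Delta=\mu$. For $\frac14<\varphi\le\frac12$ its capacity is of order $s_k^2/k$, and we can say exactly which trees share this order.

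**Corollary 4.2.** *Let $\frac14<\varphi\le\frac12$. Under the standing assumptions alone, the capacity is of order $s_k^2/k$ if and only if $\Delta<\mu^{4\varphi}$.*

*Proof.* Sufficiency is Theorem 4.1 (2). If $\Delta\ge\mu^{4\varphi}$, choose $j\ge\mu^{4\varphi}$ with $p_j>0$. The argument around (4.2) uses no exponential moment, and it gives the upper bound $s_k^2/(kq)$ with $q\to\infty$. □

### 4.2. Offspring distributions with a power tail

**Theorem 4.3.** *Assume $\mathbb P(Z\ge x)\asymp x^{-\alpha}$ with $\alpha>2$, and set $\varphi_\alpha=\frac{\alpha-1}{4\alpha}$. The capacity has the following order.*

| $\varphi<\varphi_\alpha$ | $\varphi=\varphi_\alpha$ | $\varphi_\alpha<\varphi\le2\varphi_\alpha$ | $2\varphi_\alpha\le\varphi<\frac12$ | $\varphi=\frac12$ |
|---|---|---|---|---|
| $\mu^k/k$ | $\mu^k/k^{1+1/\alpha}$ | $\mu^{(2-4\varphi-1/\alpha)k}/k$ | $\mu^{(1-2\varphi)k}/k$ | $1$ |

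*Proof. Lower bounds for $\varphi\ne\varphi_\alpha$.* For $\varphi=\frac12$ there is nothing to prove. By Lemma 3.1, $\mathbb E[D_r]\le C\mu^{r+(k-r)/\alpha}$. So (3.3) gives

$$\mathbb E\big[\max_vH_v(\lambda^2)\big]\le C\mu^{k/\alpha}\sum_{r=0}^k\mu^{4(\varphi_\alpha-\varphi)r}.$$

Lemma 3.6 yields the first and the third column. The fourth follows from Lemma 3.4 (1), since $W_v\ge S_v\ge cs_k$ by (3.4).

*Upper bounds for $\varphi\ne\varphi_\alpha$.* The first column follows from $W_v\le N$. For the others, fix $B$ with $\mathbb P(n\le Z\le Bn)\ge cn^{-\alpha}$ for all $n\ge1$. We apply Lemma 3.7 with $r=1$ to the stars with between $n$ and $Bn$ leaves.

For $\varphi_\alpha<\varphi<\frac12$ take $n=\min\{\mu^{k/\alpha}/\omega,\,s_k\}$. Then $\pi\mu^{k-1}\ge c\omega^\alpha$, so w.h.p. there is such a star with $S^{\rm out}\le C\omega s_k$. It has at least $n\ge e^{ck}$ leaves, and they satisfy $S_v\le C\omega s_k$ and $Q_v\ge\lambda^4(n-1)$. Hence

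$$W_v\le C\omega^3\max\{s_k^2\mu^{-k/\alpha},\,s_k\},$$

and Lemma 3.4 (2) applies. For $\varphi=\frac12$ take $n=k$ and use Proposition 3.8 with $q=\lambda^4(k-1)$.

*Lower bound for $\varphi=\varphi_\alpha$.* Now $\lambda^4\mu=\mu^{1/\alpha}$, and (3.2) reads

$$\mu^{-k/\alpha}H_v(\lambda^2)\le C\Big(\mu^{-|v|/\alpha}Y^+(v)+\sum_{b=1}^{|v|}\mu^{-b/\alpha}\bar U(v_b)\Big).$$

We bound the bracket uniformly in $v$. Each single term is at most $\max_{|u|\le k}\mu^{-|u|/\alpha}Y^+(u)$, which is $O_{\mathbb P}(k^{1/\alpha})$ by Lemma 3.1 and a union bound. By the same lemma, the terms with $b\le b_0=C_0\log k$ contribute $O_{\mathbb P}(\log k)$ in total. Call $b$ large if its term exceeds $1/k$. The terms which are not large contribute at most one.

Suppose that one line has two large indices $b<b'$. Then there is a node $x$ of generation $b$ with $1+U^+(x)>\mu^{b/\alpha}/k$, whose subtree contains a node $u$ of generation $b'-1$ with $Y^+(u)>\mu^{b'/\alpha}/k$. We have $\mathbb E\sum_{|x|=b}(1+U^+(x))\le C\mu^b$, and the subtree of $x$ is independent of $U^+(x)$. So the expected number of such pairs $(x,u)$ is at most

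$$C\mu^b\,k\mu^{-b/\alpha}\cdot\mu^{b'-1-b}\,k^\alpha\mu^{-b'}\le Ck^{1+\alpha}\mu^{-b/\alpha}.$$

The sum over $b_0<b<b'\le k$ tends to zero if $C_0$ is large. So w.h.p. every line has at most one large index beyond $b_0$. Thus $\max_vH_v(\lambda^2)=O_{\mathbb P}((k\mu^k)^{1/\alpha})$. Since $s_k^2\asymp\mu^{(1+1/\alpha)k}$, Lemma 3.6 gives the claim.

*Upper bound for $\varphi=\varphi_\alpha$.* Let $n_b=(k\mu^b)^{1/\alpha}/\omega$ with $\omega\ll k^{1/\alpha}$. We look for a node in some generation $b\le k/2$ with at least $n_b$ children. By successive conditioning, the probability that there is none and that $Y^-\ge\varepsilon$ is at most

$$\prod_{b\le k/2}\big(1-\mathbb P(Z\ge n_b)\big)^{\varepsilon\mu^b}\le e^{-c\varepsilon\omega^\alpha}\to0 .$$

Since $Y^->0$, such a node exists w.h.p. Take the first one in breadth-first order. Its children start independent Galton-Watson trees. By the law of large numbers for their values $Y^-$, it has w.h.p. at least $cn_b\mu^{k-b}\ge\mu^{k/2}$ descendants in generation $k$. These leaves satisfy

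$$Q_v\ge cn_b(\lambda^4\mu)^{k-b}=c(k\mu^k)^{1/\alpha}/\omega .$$

Moreover, $\lambda^2\mu>\mu^{1/\alpha}$, so (3.2) and Lemma 3.1 give $\mathbb E[\max_vH_v(\lambda)]\le C\sum_b(\lambda^2\mu)^{k-b}\mu^{b/\alpha}\le Cs_k$. Hence w.h.p. these leaves have $W_v\le\omega^2\mu^kk^{-1/\alpha}$. Apply Lemma 3.4 (2). □

### 4.3. Rapidly decreasing weights

**Theorem 4.4.** *Let $\varphi>\frac12$. For $M\le2$ all patterns are fixed points w.h.p. For every sequence $M\ge3$, the pattern $\xi^1$ is w.h.p. not a fixed point.*

*Proof.* The case $M=1$ is trivial. For $M=2$, the sum $S_v+X_v=\sum_xw_{vx}(1+\zeta_v\zeta_x)$ is positive unless $\zeta_x=-\zeta_v$ for all $x\ne v$. Hence $\mathbb P(F^c\mid G_k)\le N2^{1-N}$, and the same holds for $\xi^2$.

Let $m\ge2$ and $r=\lfloor\frac14\log_\mu k\rfloor$. W.h.p. $G_r$ has at most $\sqrt k$ nodes. By Lemma 3.7 there is a sequence $\delta_k\to0$ such that w.h.p. at least $\mu^{k/2}$ blocks of height $r$ have at most $\sqrt k$ nodes and $S^{\rm out}\le\delta_k$. Condition on such a tree, fix a leaf $v$ in each of these blocks, and set

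$$E_v=\big\{\langle\zeta_v,\zeta_x\rangle\le-\sqrt{2m}\ \text{ for all other nodes $x$ of the block}\big\}.$$

A sum of $m$ uniform signs is at most $-\sqrt{2m}$ with probability at least $c_0>0$, uniformly in $m\ge2$. This follows from $\sqrt{2m}\le m$ and the central limit theorem. So the $E_v$ are independent with $\mathbb P(E_v)\ge c_0^{\sqrt k}$, and $\sum_v\mathbb P(E_v)\to\infty$.

On $E_v$ we have $S_v^{\rm in}+X_v^{\rm in}\le(1-\sqrt{2m})S_v^{\rm in}\le-\lambda\sqrt{m/2}$. For large $k$, the event $F\cap E_v$ therefore implies $X_v^{\rm out}\ge\lambda\sqrt m/2$. Given the vectors $\zeta_u$ of the block, $X_v^{\rm out}$ is centred with variance at most $m\delta_k^2$. Hence $\mathbb P(F\mid E_v)\le4\delta_k^2/\lambda^2\to0$, and Lemma 2.1 applies. □

### 4.4. Conclusions about the Hopfield model on a Galton-Watson tree

Wherever we determined the order for $\varphi<\frac12$, the proofs show that exponentially many nodes have $W_v$ within any diverging factor of the minimum. So Upgang's quantity $\min_vW_v/\log N$ has the correct order. Moreover, the hypotheses of Corollary 2.3 then hold in probability, and the threshold for one pattern is sharp at the random value $M^*$.

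The growth rate $\mu$ alone does not determine this order. If $Z$ has an exponential moment, the fluctuations of the tree leave the order unchanged up to $\varphi=\frac14$. For $\frac14<\varphi\le\frac12$, every unbounded offspring distribution lowers it.

We have not computed the asymptotic constant in $M^*$, and we have not studied basins of attraction. For $\varphi\le\frac12$, the exact order remains open for tails between the two classes treated here. It also remains open for irregular distributions for which $\ell_k(a)-\ell_k(A)$ in Theorem 4.1 (3) is unbounded.

## A. Appendix

**Theorem A.1** (Kolmogorov, see Lemma 8.1 in [LT91]). *For every $\gamma>0$ there is $\kappa=\kappa(\gamma)\ge1$ with the following property. Let $\eta_1,\dots,\eta_n$ be independent and centred with $|\eta_i|\le L$, and set $\beta^2=\sum_i\mathbb E[\eta_i^2]>0$. If $\kappa\beta\le t\le\beta^2/(\kappa L)$, then*

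$$\mathbb P\Big(\sum_i\eta_i>t\Big)\ge\exp\Big(-(1+\gamma)\frac{t^2}{2\beta^2}\Big).$$

**Theorem A.2** (special case of Theorem 1 in [DKW13]). *If a supercritical Galton-Watson process satisfies $\mathbb P(Z_1>x)\asymp x^{-\alpha}$ with $\alpha>1$, then $\mathbb P(Z_r>x\mu^r)\le Cx^{-\alpha}$ for all $r$ and all $x\ge1$.*
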